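# Linear Bandits on Hidden Ellipsoids: Polynomial Time Costs a Factor √d

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic linear bandits in which the learner receives the full code of a polynomial-time program for exact linear optimization over the action set. We determine the exponent of the largest possible gap between the regret of polynomial-time learners and the minimax regret of the set. Assume that Learning With Errors (LWE) is hard. For every $\epsilon>0$, we construct action sets in dimension $d$ whose minimax regret is $O(d^{1/2+\epsilon}\sqrt T)$, but on which every polynomial-time learner has regret $\Omega(\min(T,d\sqrt T))$ at every polynomial horizon $T$. The exponent $1/2$ of this gap is the largest possible. The sets are convex hulls of at most $d$ concentric ellipsoids, and their programs are computationally indistinguishable from a program for the unit ball. The main tool is a family of rotations for which the keys that fail to spread a given vector can be listed in polynomial time. The same construction gives the optimal exponents of inapproximability for the optimistic step, for G-optimal design, and for approximating a norm by a Euclidean norm.

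## 1 Introduction

### 1.1 Model

The action set is a convex body $\mathcal X=-\mathcal X\subset\mathbb R^d$. In each round $t=1,\dots,T$, the learner picks $x_t\in\mathcal X$ and sees $y_t=x_t^\top\theta+z_t$. The vector $\theta$ is unknown and the $z_t$ are independent standard Gaussians. Let $h(\theta):=\max_{x\in\mathcal X}x^\top\theta$, which is a norm. The regret, and the minimax regret of the set, are
$$
R_T(\theta):=\mathbb E\sum_{t=1}^T\big(h(\theta)-x_t^\top\theta\big),
\qquad
R_T^\star(\mathcal X):=\inf_{\text{learners}}\ \sup_{h(\theta)\le1}R_T(\theta).
$$
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_A=\sqrt{x^\top Ax}$, and $\mathbb B$ for the unit ball. We normalize action sets so that $\mathbb B\subseteq\mathcal X\subseteq\sqrt d\,\mathbb B$. Ellipsoids may be degenerate. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

A *program for $\mathcal X$* is a deterministic algorithm of polynomial length. On every rational $\theta\ne0$ it returns an exact maximizer of $x^\top\theta$ over $\mathcal X$, in time polynomial in $d$ and in the bit length of $\theta$. The maximizer may be reported as a rational length and a rational direction. The learner is given the text of such a program and may analyze it in any way.

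### 1.2 Our contribution

Zhang, Hadiji and Combes (2025a) showed that ellipsoids present no conflict between regret and computation: their algorithm E2TC attains $R_T^\star(\mathcal X)$ up to a constant in polynomial time. We ask how large the conflict can be on other sets over which optimization is easy.

For every $\epsilon>0$, assuming LWE is hard, we construct random action sets with programs such that:

1. Every efficient learner has regret $\Omega(\min(T,d\sqrt T))$. The bound is local, in the sense of Zhang et al. (2025a), and holds near any prescribed parameter of norm $1/2$ (Theorem 3.1).
2. A learner that knows a secret key of at most $d^\epsilon$ bits has regret $O(d^{1/2+\epsilon}\sqrt T)$ and runs in polynomial time (Theorem 4.1).

So on these sets learning is possible after about $d^{1+2\epsilon}$ rounds, while efficient learners have linear regret for about $d^2$ rounds. Known algorithms come within $\sqrt d\,\mathrm{polylog}(T)$ of the minimax regret of every set, so the exponent of the gap is optimal (Corollary 4.1).

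Both statements rest on Theorem 2.1: a convex body can contain $d$ orthogonal vectors of length more than $d^{1/2-\epsilon}$ while its program is indistinguishable from a program for $\mathbb B$. Section 5 deduces that three classical approximation guarantees cannot be improved by a polynomial factor.

### 1.3 Efficient learners and the hardness assumption

*Efficient* means computable by randomized circuits of polynomial size. An efficient learner has a horizon $T\le\mathrm{poly}(d)$, reads the rewards to polynomially many bits, and outputs rational actions in $\mathcal X$. The learner is fixed before the program is drawn.

A quantity is *negligible* if it decays faster than every inverse polynomial. Two random objects are *indistinguishable* if every efficient test accepts them with probabilities whose difference is negligible.

**Assumption 1 (lockable obfuscation).** *There is a randomized polynomial-time algorithm $\mathrm{Obf}$ that takes a Boolean circuit $C$ with $\lambda$ output bits, a lock $w\in\{0,1\}^\lambda$ and a message $\mu$, and returns a circuit $\widetilde C$ with two properties.*

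- *Correctness. For every input $z$, $\widetilde C(z)=\mu$ if $C(z)=w$, and $\widetilde C(z)=\bot$ otherwise.*
- *Security. Let $(C,\mu)$ and $(C',\mu')$ have polynomial size, with the same input length, size, depth and message length. For a uniform, unrevealed $w$, the outputs $\mathrm{Obf}(C,w,\mu)$ and $\mathrm{Obf}(C',w,\mu')$ are indistinguishable.*

Goyal, Koppula and Waters (2017) and Wichs and Zirdelis (2017) constructed this primitive from LWE. Goyal, Koppula, Vusirikala and Waters (2020) obtained the errorless form above. Assumption 1 therefore holds if LWE with subexponential modulus-to-noise ratio is hard for polynomial-size circuits. It is our only unproved hypothesis.

### 1.4 Related work

**Regret upper bounds.** Optimistic algorithms have regret $d\sqrt T$ up to logarithms (Dani et al., 2008), and Wang (2026) removes the logarithms using elimination. Hazan and Karnin (2016) reach this rate up to logarithms in polynomial time. Gopalan (2026) reaches it without logarithms, with one linear optimization per round, when the actions and the parameter lie in $\mathbb B$. These guarantees match the minimax regret of the hardest set. We compare with the minimax regret of the set actually given.

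**Regret lower bounds.** The bound $\Omega(d\sqrt T)$ for the ball is due to Rusmevichientong and Tsitsiklis (2010). Its local form is due to Zhang et al. (2025a), whose family of alternatives we use in Lemma 3.1. Proposition 3.1 is a regret analogue of the lower bound of Maiti et al. (2026) for identification on arbitrary sets. We include proofs of both for completeness.

**Computational complexity.** The bilinear problem solved by optimistic algorithms is NP-hard on polytopes (Dani et al., 2008). It is NP-hard to approximate within some constant on $\ell_p$ balls with $p>2$ (Zhang et al., 2025b). Those results concern one family of learners.

When a body is accessible only through an oracle, its radius cannot be efficiently approximated within $o(\sqrt{d/\log d})$, because a random long vector can hide behind a ball (Brieden et al., 2001). That is our starting picture, but the argument fails once the code is public. The code must conceal the vector and still respond correctly to *every* $\theta$ with correlation $d^{-1/2+\epsilon}$ with it. Section 2 resolves this difficulty.

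**Related techniques.** Decatur, Goldreich and Ron (1999) used cryptography to separate efficient from unrestricted sample complexity. Signs followed by a Hadamard transform come from Ailon and Chazelle (2009). Repeated dimension reduction with fresh short seeds appears in Kane, Meka and Nelson (2011). Lemma 2.2 is the argument of Parvaresh and Vardy (2005), in the style of Guruswami, Umans and Vadhan (2009). Wichs and Zirdelis (2017) already place a decoder inside an obfuscation to make secure sketches private. Our new ingredients are the decodable rotations of Lemma 2.3 and the nested body that allows their keys to be hidden one at a time.

## 2 Action sets that look like a ball

**Theorem 2.1.** *Suppose Assumption 1 holds, and let $\epsilon\in(0,1/2)$. There is an integer $c$ with the following property. For $d=\lambda^c$, with $\lambda$ a large power of $4$, one can sample a key $w$ of at most $d^\epsilon$ bits and programs $\Pi,\Pi^0$, in polynomial time and with negligible error in total variation, such that:*

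*(a) $\Pi^0$ is a program for $\mathbb B$, and $\Pi$ is a program for a set $\mathcal X_w$. This set is the convex hull of at most $d$ centered ellipsoids, which are efficiently computable from $(\Pi,w)$.*

*(b) For some $L=L(d)$ with $d^{1/2-\epsilon}<L\le\sqrt d$, we have $\mathbb B\subseteq\mathcal X_w\subseteq L\mathbb B$, and $\mathcal X_w$ contains $d$ orthogonal vectors of length $L$.*

*(c) $\Pi$ and $\Pi^0$ are indistinguishable.*

Assumption 1 only hides equality tests, so we must express a weak correlation through such tests. We rotate $\theta$, cut it into blocks, and repeat inside each block, with a fresh key at each level. A deep block can only carry too much energy if some level failed to spread it. Given the earlier keys, such a failure confines the key of that level to a short list. Membership in a short list can be checked by equality tests.

Fix an integer $p\ge4/\epsilon$ and set
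$$
r=\lambda^p,\quad s=4p,\quad Q=r^s,\quad k=p^2,\quad d=Qr^k,\quad
\rho=\frac{\sqrt r}{\lambda^2},\quad L=\rho^k .
$$
Then $d=\lambda^{4p^2+p^3}$, $\rho>1$, and
$$
1\le \sqrt d/L=\lambda^{4p^2}<d^{4/p}\le d^\epsilon. \tag{1}
$$
Throughout, $\lambda$ is large enough in terms of $p$. Let $\mathbb F$ be the field with $r$ elements, and let $\Sigma=\mathbb F^s$, so that $|\Sigma|=Q$.

### 2.1 Rotations whose failures can be decoded

Draw independent uniform signs $(\zeta_{b,z})_{b,z\in\Sigma}$. They will be public. For $b\in\Sigma$, define an orthogonal matrix on $\mathbb R^\Sigma$ by $S_be_z=\zeta_{b,z}e_{z+b}$. We also write $S_b$ for $I_m\otimes S_b$ acting on $\mathbb R^{mQ}$.

**Lemma 2.1.** *With probability at least $1-e^{-r^4/64}$, for every $m$ and all unit vectors $y,u\in\mathbb R^{mQ}$,*
$$
\#\{b\in\Sigma:\ |y^\top S_bu|\ge1/r\}<r^3. \tag{2}
$$

**Proof.** Fix $I\subset\Sigma$ of size $r^3$ and signs $(\eta_b)_{b\in I}$, and let $Z=\sum_{b\in I}\eta_bS_b\in\mathbb R^{Q\times Q}$. The nonzero entries of $Z$ are independent uniform signs, with $r^3$ of them in each row and each column. The bound for matrix Rademacher series (Tropp, 2015, Theorem 4.1.1) gives
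$$
\mathbb E\|Z\|\le\sqrt{2r^3\log(2Q)}\le r^2/4 .
$$
A convex $1$-Lipschitz function of independent signs exceeds its mean by more than $t$ with probability at most $e^{-t^2/8}$ (Boucheron et al., 2013, Theorem 6.10, rescaled). Hence $\mathbb P(\|Z\|\ge r^2)\le e^{-r^4/32}$.

There are at most $(2Q)^{r^3}\le e^{r^4/64}$ choices of $(I,\eta)$. So with the stated probability, all of them satisfy $\|Z\|<r^2$. If (2) failed, a suitable choice of $(I,\eta)$ would give $y^\top(I_m\otimes Z)u\ge r^2$, a contradiction. ∎

From now on we condition the signs on (2).

Next we encode the keys. Fix an irreducible $P\in\mathbb F[X]$ of degree $\lambda$. For $\omega\in\{0,1\}^\lambda$, let $f$ be the polynomial of degree less than $\lambda$ with coefficient vector $\omega$. Define
$$
f_i:=f^{\lambda^i}\bmod P,\qquad c_a(\omega):=\big(f_0(a),\dots,f_{s-1}(a)\big)\in\Sigma\quad(a\in\mathbb F).
$$
In characteristic two, irreducible polynomials and roots of univariate polynomials can be found in deterministic polynomial time (Shoup, 1990; Berlekamp, 1970).

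**Lemma 2.2.** *Given $\Gamma\subset\Sigma$ with $|\Gamma|<r^4$, one can compute in polynomial time a list of at most $r^4$ strings that includes every $\omega$ such that $c_a(\omega)\in\Gamma$ for at least $s\lambda^2$ values of $a$.*

**Proof.** There are $\lambda^s=r^4$ monomials in $s$ variables with all individual degrees less than $\lambda$. Linear algebra gives a nonzero combination $F$ of them, over $\mathbb F$, that vanishes on $\Gamma$.

For $\omega$ as in the statement, the polynomial $F(f_0(X),\dots,f_{s-1}(X))$ has degree less than $s\lambda^2$ and at least $s\lambda^2$ roots. It is therefore zero. Reducing modulo $P$ shows that $f$, as an element of the field $\mathbb F[X]/(P)$, is a root of
$$
F^*(Y):=F\big(Y,Y^\lambda,\dots,Y^{\lambda^{s-1}}\big).
$$
Distinct monomials of $F$ give distinct powers of $Y$, so $F^*$ is nonzero. Its degree is less than $r^4$. We list its roots and keep those with binary coefficients. ∎

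Let $H\in\{-1,1\}^{\mathbb F\times\mathbb F}$ be the Sylvester–Hadamard matrix. Split $u\in\mathbb R^{rmQ}$ into blocks $(u_a)_{a\in\mathbb F}$ of length $mQ$, and define the blocks of $U_\omega u$ by
$$
(U_\omega u)_j:=\frac1{\sqrt r}\sum_{a\in\mathbb F}H_{ja}\,S_{c_a(\omega)}u_a,\qquad j\in\mathbb F .
$$
The matrix $U_\omega$ is orthogonal and rational. If $U_\omega$ spread $u$ evenly, each block would have norm $\|u\|/\sqrt r$. The next lemma finds every key for which some block exceeds this by a factor $\lambda^2/2$.

**Lemma 2.3.** *Let $mQ\le d$. Given a rational $u\ne0$, one can compute in deterministic polynomial time a list $\mathrm{List}(u)$ of $r^5Q$ strings that includes every $\omega$ with*
$$
\max_j\|(U_\omega u)_j\|\ge\frac{\|u\|}{2\rho}. \tag{3}
$$

**Proof.** Let $A=\{a:u_a\ne0\}$, and put $\bar u_a=u_a/\|u_a\|$ for $a\in A$. For each $(a_0,b_0)\in A\times\Sigma$, form
$$
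\Gamma(a_0,b_0):=\big\{b\in\Sigma:\ |(S_{b_0}\bar u_{a_0})^\top S_b\bar u_a|\ge1/r\ \text{ for some }a\in A\big\}.
$$
After squaring, membership is decided by rational comparisons. By (2), each of these sets has fewer than $r^4$ elements. Apply Lemma 2.2 to each set, concatenate the results, and pad the list to length $r^5Q$.

Suppose $\omega$ satisfies (3), with the maximum attained at $j$. Let $G$ be the Gram matrix of the unit vectors $y_a=S_{c_a(\omega)}\bar u_a$, $a\in A$. Condition (3) reads
$$
\Big\|\sum_{a\in A}H_{ja}\|u_a\|\,y_a\Big\|^2\ge\frac{\lambda^4}{4}\sum_{a\in A}\|u_a\|^2,
$$
so $\|G\|\ge\lambda^4/4$. The norm of a symmetric matrix is at most its largest absolute row sum. Hence some $a_0$ satisfies $\sum_a|y_{a_0}^\top y_a|\ge\lambda^4/4$.

The terms smaller than $1/r$ contribute at most $1$ in total, and every other term is at most $1$. Thus $|y_{a_0}^\top y_a|\ge1/r$ for at least $\lambda^4/4-1\ge s\lambda^2$ values of $a$. For each of these values, $c_a(\omega)\in\Gamma(a_0,c_{a_0}(\omega))$. By Lemma 2.2, $\omega$ is on the list. ∎

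### 2.2 Proof of Theorem 2.1

**Step 1: the set.** Draw $w=(w_1,\dots,w_k)$, with the $w_i$ independent and uniform in $\{0,1\}^\lambda$. The key has $k\lambda\le d^\epsilon$ bits.

Consider the tree whose nodes of depth $i\le k$ are the words $v\in\mathbb F^i$, and write $|v|$ for the depth. Define matrices $M_v$ by $M_\emptyset=I_d$ and
$$
M_{vj}\,\theta:=(U_{w_i}M_v\theta)_j,\qquad |v|=i-1,\ j\in\mathbb F .
$$
If $|v|=i$, then $M_v$ has $d_i:=d/r^i$ rows and depends on the key only through $w_1,\dots,w_i$. Stacking all the matrices of a given depth yields an orthogonal matrix. Set
$$
\mathcal X_w:=\operatorname{conv}\bigcup_v\big\{\rho^{|v|}M_v^\top u:\|u\|\le1\big\},
\qquad\text{so that}\qquad
h(\theta)=\max_v\rho^{|v|}\|M_v\theta\|. \tag{4}
$$
There are at most $2r^k\le d$ nodes. The root contributes $\mathbb B$, and every ellipsoid lies in $L\mathbb B$. The rows of the depth-$k$ matrices, multiplied by $L$, are $d$ orthogonal vectors in $\mathcal X_w$. Together with (1), this proves (b).

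**Step 2: the program.** For $i=1,\dots,k$, let $C_i$ be the following circuit, in which the signs and $w_{<i}=(w_1,\dots,w_{i-1})$ are hardwired. Its input is a triple $(\tilde\theta,v,\nu)$, where $\tilde\theta\in\{-3d,\dots,3d\}^d$, $v\in\mathbb F^{i-1}$ and $1\le\nu\le r^5Q$. Its output is the $\nu$-th entry of $\mathrm{List}(M_v\tilde\theta)$, or the zero string if $M_v\tilde\theta=0$. Pad circuits and messages so that their size parameters depend only on $\lambda$ and $p$. Let
$$
\widetilde C_i:=\mathrm{Obf}(C_i,\ w_i,\ w_{<i}).
$$
The program $\Pi$ stores the signs and $\widetilde C_1,\dots,\widetilde C_k$. On input $\theta\neq0$ it proceeds as follows.

1. Rescale $\theta$ so that $\|\theta\|_\infty=3d$, and round it to an integer vector $\tilde\theta$.
2. Evaluate $\widetilde C_i(\tilde\theta,v,\nu)$ for all $(i,v,\nu)$. Say that level $i$ *opens* if one of its evaluations differs from $\bot$. In that case the output is $w_{<i}$. Use it to rebuild $C_i$, and recover $w_i=C_i(\tilde\theta,v,\nu)$.
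3. Let $i^+$ be the deepest level that opens, or $0$ if none does. Find a node $v$ maximizing $\rho^{|v|}\|M_v\theta\|$ subject to $|v|\le i^+$. Return the vector of length $\rho^{|v|}$ in direction $M_v^\top M_v\theta$.

The running time is polynomial. By correctness of $\mathrm{Obf}$, every recovered key is the true one. It remains to show that a maximizer $v^\star$ in (4) has depth at most $i^+$.

Suppose $|v^\star|=i\ge1$, and let $v$ be its parent. After rescaling,
$$
L\|\tilde\theta-\theta\|\le d\le\|\theta\|/3\le h(\theta)/3 .
$$
Therefore
$$
\rho^i\|M_{v^\star}\tilde\theta\|\ge\tfrac23h(\theta)
\qquad\text{and}\qquad
\rho^{i-1}\|M_v\tilde\theta\|\le\tfrac43h(\theta).
$$
So $u=M_v\tilde\theta$ is nonzero and satisfies (3) with $\omega=w_i$. By Lemma 2.3, level $i$ opens. Hence $\Pi$ is exact on every input.

Define $\Pi^0$ by replacing each $\widetilde C_i$ with a *dummy*. A dummy is an obfuscation of a padded circuit that always outputs zero, with the zero message and a fresh uniform lock. With probability at least $1-k2^{-\lambda}$ all these locks are nonzero. On that event no level ever opens, and $\Pi^0$ is a program for $\mathbb B$. We condition on it, which changes the law of $\Pi^0$ negligibly. This proves (a).

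**Step 3: indistinguishability.** Let $\Pi^{(i)}$ use the true circuits at levels $1,\dots,i$ and dummies at all later levels. Then $\Pi^{(k)}=\Pi$, and $\Pi^{(0)}$ is negligibly close to $\Pi^0$.

The programs $\Pi^{(i)}$ and $\Pi^{(i-1)}$ differ only at level $i$. Given a test, fix the signs, the keys $w_{<i}$ and the obfuscations at all other levels so as to maximize its advantage. This also fixes $C_i$ and its message. None of the fixed objects depends on $w_i$, because the later levels are dummies. So $w_i$ is still uniform, and the advantage is negligible by Assumption 1. Summing over the $k$ levels proves (c). ∎

**Remark 2.1.** The ellipsoids at intermediate depths are what make Step 3 possible. Because of them, the maximum in (4) is attained either at the root or at a level that itself opens. The message at level $i$ therefore never needs to contain a later key, which would make the security argument circular.

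## 3 Regret lower bound

Efficient learners inherit on $\mathcal X_w$ the local lower bound of the ball.

**Theorem 3.1.** *In the setting of Theorem 2.1, fix an efficient learner with horizon $T$, and a vector $\theta_0$ with $\|\theta_0\|=B\in(0,1/2]$. Except with negligible probability over $(w,\Pi)$, there is a parameter $\theta$ with $h(\theta)\le1$, $\|\theta\|=B$ and $\|\theta-\theta_0\|^2\le Bd/\sqrt T$ on which the learner, given $\Pi$, has regret*
$$
R_T(\theta)\ge\min\Big(\frac{BT}4,\ \frac{d\sqrt T}{12}\Big).
$$

Let $n=d-1$, and let $e_1,\dots,e_n$ be an orthonormal basis of $\theta_0^\perp$. For $\xi\in\{-1,1\}^n$, put
$$
\gamma^2:=\min\Big(1,\frac n{B\sqrt{8T}}\Big),\qquad
\beta:=\frac{B\gamma}{\sqrt n},\qquad
\theta(\xi):=\sqrt{1-\gamma^2}\,\theta_0+\beta\sum_{i=1}^n\xi_ie_i .
$$
Then $\|\theta(\xi)\|=B$ and $\|\theta(\xi)-\theta_0\|^2\le2B^2\gamma^2\le Bd/\sqrt T$. The following lemma is proved in Appendix B.

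**Lemma 3.1.** *If $\xi$ is uniform, every learner whose actions lie in $\mathbb B$ satisfies $\mathbb E\sum_t\big(B-x_t^\top\theta(\xi)\big)\ge BT\gamma^2/2$.*

**Proof of Theorem 3.1.** Let $\mathcal E$ be the event that $h(\theta)>1$ or that $\|x_t\|>1$ for some $t$. We first show that
$$
\delta:=\sup_{\|\theta\|\le1/2}\mathbb P_\theta(\mathcal E)
$$
is negligible. The probability includes the draw of $(w,\Pi)$.

Fix $\theta$, and a rational $\theta'$ of polynomial bit length with $\|\theta'-\theta\|\le2^{-\lambda}$. Consider the following test. Given a program, it simulates the learner with parameter $\theta'$. It then runs the program on each nonzero $u\in\{\theta',x_1,\dots,x_T\}$, and accepts if some reported maximum exceeds $\|u\|$. Gaussian rewards can be simulated to polynomially many bits with negligible error in total variation, so the test is efficient.

The test never accepts $\Pi^0$. On $\Pi$, replacing $\theta$ by $\theta'$ changes the law of the interaction by at most $T\sqrt d\,2^{-\lambda}$ in total variation. Moreover, $\mathcal E$ forces acceptance:

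- if $x_t\in\mathcal X_w$ and $\|x_t\|>1$, then $h(x_t)\ge\|x_t\|^2>\|x_t\|$;
- if $h(\theta)>1$, then $h(\theta')>1-\sqrt d\,2^{-\lambda}>\|\theta'\|$.

The size of the test does not depend on $\theta$, so for each $\lambda$ we may hardwire a nearly worst parameter. Theorem 2.1(c) now shows that $\delta$ is negligible.

Next take $\theta=\theta(\xi)$, with $\xi$ uniform and independent of $(w,\Pi)$. Since $\gamma^2\ge1/\sqrt T$, Markov's inequality gives
$$
\mathbb P(\mathcal E\mid w,\Pi)\le\gamma^2/8,
$$
except with probability at most $8\sqrt T\delta$. Fix a pair $(w,\Pi)$ for which this holds.

Modify the learner so that it plays $0$ from the first round in which it would leave $\mathbb B$. The two learners agree outside $\mathcal E$. Each term $B-x_t^\top\theta$ of the modified learner is at most $2B$. The original learner satisfies $h(\theta)-x_t^\top\theta\ge\max(0,B-x_t^\top\theta)$. Applying Lemma 3.1 to the modified learner gives
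$$
\frac{BT\gamma^2}2\le\mathbb E_\xi\big[R_T(\theta(\xi))\,\mathbb 1\{h(\theta(\xi))\le1\}\big]+2BT\cdot\frac{\gamma^2}8 .
$$
So some $\xi$ with $h(\theta(\xi))\le1$ has regret at least
$$
\frac{BT\gamma^2}4=\min\Big(\frac{BT}4,\ \frac{(d-1)\sqrt T}{\sqrt{128}}\Big).
$$
This implies the claim for $d\ge18$. ∎

To see that the gap cannot be larger, we also need a bound that holds on every set. Its proof is in Appendix B.

**Proposition 3.1.** *Every symmetric convex body $\mathcal X\subset\mathbb R^d$ satisfies $R_T^\star(\mathcal X)\ge\sqrt{dT}/4$ for $T\ge d$.*

## 4 The E2TS algorithm

We now show that the long vectors reduce the regret for every $\theta$, including parameters whose optimal action is hidden. The algorithm applies to any set with $h(\theta)=\max_{v\le N}\|K_v\theta\|$, for known matrices $K_v$, that contains known orthogonal vectors $b_1,\dots,b_d$ of length $L$.

### 4.1 Algorithm description

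E2TS (Explore-Explore-Then-Select) follows the three-phase plan of E2TC (Zhang et al., 2025a). It replaces the final commitment with a bandit over the ellipsoids. It takes a parameter $W$ such that
$$
W^2\ge\frac d{L^2}\,\mathbb E\,h(g)^2,\qquad g\sim\mathcal N(0,I_d).
$$
For a multiple $n$ of $d$, *exploring for $n$ rounds* means playing each $b_j$ exactly $n/d$ times and computing the least-squares estimate $\hat\theta$ from those rounds alone. Then $\hat\theta-\theta\sim\mathcal N(0,\frac d{nL^2}I_d)$, so
$$
\mathbb E\,h(\hat\theta-\theta)^2\le W^2/n. \tag{5}
$$

**Phase 1 (warm-up).** For $\ell=0,1,\dots$, explore for $n_\ell=d2^\ell$ rounds to obtain $\hat\theta_\ell$. Stop at the first index $\hat\ell$ with $n_{\hat\ell}\,h(\hat\theta_{\hat\ell})\ge2W\sqrt T$.

**Phase 2 (exploration).** Explore for $n_{\hat\ell}$ further rounds to obtain $\hat\theta$.

**Phase 3 (selection).** Form the $N$ actions $\hat x_v=K_v^\top K_v\hat\theta/\|K_v\hat\theta\|$, and run MOSS (Audibert and Bubeck, 2009) on them for the remaining rounds.

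The algorithm halts after round $T$, whichever phase it is in.

**Remark 4.1 (Computational complexity).** Given the $K_v$ and $b_j$, a run takes time polynomial in $d$, $N$ and $T$. On $\mathcal X_w$ these inputs are computed from the key and the public signs.

### 4.2 Regret upper bound

The next two lemmas are proved in Appendix A.

**Lemma 4.1.** *The expected regret of phases 1 and 2 is at most $108W\sqrt T+9d\,h(\theta)$.*

**Lemma 4.2.** *The expected regret of phase 3 is at most $9W\sqrt T+39\sqrt{NT}+2N\,h(\theta)$.*

**Theorem 4.1.** *For every key $w$, every $\theta\in\mathbb R^d$ and every $T$, E2TS on $\mathcal X_w$ with $W=2d/L$ satisfies*
$$
R_T(\theta)\le273\,d^{1/2+\epsilon}\sqrt T+11\,d\,h(\theta).
$$
*In particular, $R_T^\star(\mathcal X_w)\le284\,d^{1/2+\epsilon}\sqrt T$.*

**Proof.** We first check that $W$ is admissible. For $|v|=i$, the variable $\|M_vg\|^2$ is chi-squared with $d_i\ge Q$ degrees of freedom, so $\mathbb E\exp(\|M_vg\|^2/4)=2^{d_i/2}$. Jensen's inequality gives
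$$
\mathbb E\max_{|v|=i}\|M_vg\|^2\le4\log d+2d_i\log2\le2d_i .
$$
Since $\rho^{2i}d_i=d\lambda^{-4i}$, formula (4) yields $\mathbb E\,h(g)^2\le2d\sum_i\lambda^{-4i}\le4d$, as required.

Now add the two lemmas, using $N\le d$ and $W\le2d^{1/2+\epsilon}$. For the last claim, use $d\le\sqrt{dT}$ when $T\ge d$, and $R_T\le2T\le2\sqrt{dT}$ otherwise. ∎

**Corollary 4.1 (The price of polynomial time).** *Under Assumption 1, every efficient learner with horizon $T\ge d^2$ satisfies, except with negligible probability over $(w,\Pi)$,*
$$
\sup_{h(\theta)\le1}R_T(\theta)=\Omega\big(d^{1/2-\epsilon}\big)\cdot R_T^\star(\mathcal X_w).
$$
*Conversely, there is a polynomial-time learner whose worst-case regret is at most $\sqrt d\,\mathrm{polylog}(T)\cdot R_T^\star(\mathcal X)$, for every set given by a program and every $T\ge d$.*

**Proof.** The first claim combines Theorem 3.1, with $B=1/2$, and Theorem 4.1.

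For the converse, use the polynomial-time algorithm of Hazan and Karnin (2016). Its expected regret is at most $d\sqrt T\,\mathrm{polylog}(dT)$ against any fixed sequence of linear rewards bounded by $1$ on a compact convex set. The oracles it needs can be built from the program (Grötschel et al., 1988).

Run it on $\mathcal X\times\{1\}$ with reward vectors $(\theta,z_t)/(1+2\sqrt{\log T})$. These rewards are bounded by $1$ except with probability at most $2/T$, and the noise cancels from the regret. Dividing by the bound of Proposition 3.1 finishes the proof. ∎

## 5 Optimism, design and rounding

Three computations are commonly used to explore a general action set, and each has a classical polynomial-time approximation.

- With confidence ellipsoid $\mathbb B$, the optimistic step computes $\max_{x\in\mathcal X}\|x\|$. Optimizing along the coordinate axes approximates this within $\sqrt d$.
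- A design is a finitely supported distribution on $\mathcal X$. If its second-moment matrix is $V$, its value is $\max_{x\in\mathcal X}\|x\|_{V^{-1}}^2$. The optimal value is $d$ (Kiefer and Wolfowitz, 1960), and barycentric spanners give $O(d^2)$ (Awerbuch and Kleinberg, 2008).
- By John's theorem, every norm is within a factor $\sqrt d$ of some $\|\cdot\|_A$. The ellipsoid method finds an $A$ with factor $O(d)$ (Grötschel et al., 1988).

All three algorithmic exponents are optimal, even when the code is public.

**Theorem 5.1.** *Under Assumption 1, for every $\epsilon\in(0,1/2)$, no efficient algorithm solves any of the following tasks with probability at least $2/3$ on all inputs.*

*(i) Given a program for $\mathcal X$, approximate $\max_{x\in\mathcal X}\|x\|$ from above within a factor $d^{1/2-\epsilon}$.*

*(ii) Given a program for $\mathcal X$, output a design of value at most $d^{2-2\epsilon}$.*

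*(iii) Given polynomial-time code that evaluates a norm $\mathsf N$ to any requested precision, output $A$ such that $\|x\|_A\le\mathsf N(x)\le d^{1-2\epsilon}\|x\|_A$ for all $x$.*

**Proof.** Let $b_1,\dots,b_d$ be the orthogonal vectors of Theorem 2.1(b).

(i) The maximum equals $1$ for $\Pi^0$ and $L>d^{1/2-\epsilon}$ for $\Pi$. An approximation would distinguish the two programs.

(ii) If a support point $x\in\mathcal X_w$ has norm greater than $1$, then $\Pi$ reports $h(x)>\|x\|$. The program $\Pi^0$ never makes such a report. So, except with negligible probability, the design is supported in $\mathbb B$ and $\operatorname{Tr}V\le1$. Its value is then infinite if $V$ is singular, and otherwise at least
$$
\frac1d\sum_j\|b_j\|_{V^{-1}}^2=\frac{L^2}d\operatorname{Tr}V^{-1}\ge L^2d>d^{2-2\epsilon}.
$$

(iii) Append a bit $\iota$ to every message in Step 2 of Section 2.2. Step 3 shows that the obfuscations for $\iota=0$ and $\iota=1$ are indistinguishable. Let $\mathsf N_0=h$, and let $\mathsf N_1$ be the norm with unit ball $\mathcal X_w$.

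The same code evaluates $\mathsf N_\iota(x)$ in both cases. If no level opens on $x\neq0$, then $h(x)=\|x\|$. Since $\|x\|^2/h(x)\le\mathsf N_1(x)\le\|x\|$, both norms then equal $\|x\|$. If some level opens, the code learns $\iota$. It then computes $\mathsf N_0(x)$ directly with $\Pi$, or computes $\mathsf N_1(x)$ from $\Pi$ by the ellipsoid method.

The orthonormal vectors $b_j/L$ satisfy $\mathsf N_0(b_j/L)\ge L$ and $\mathsf N_1(b_j/L)\le1/L$. A valid output therefore has $\operatorname{Tr}A\le d/L^2$ when $\iota=1$. When $\iota=0$ it has $\operatorname{Tr}A\ge dL^2/d^{2-4\epsilon}>d/L^2$. The trace would reveal $\iota$, a contradiction. ∎

## 6 Conclusion

On one ellipsoid, minimax regret is attainable in polynomial time. On a convex hull of concentric ellipsoids given by an exact optimization program, polynomial time can cost a factor $d^{1/2-\epsilon}$ under LWE, and no larger exponent is possible. The loss comes from informative actions that the learner is allowed to play but cannot find.

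The result is asymptotic, and the polynomials involved have large degree. The hard sets are also drawn with a secret key, so the lower bound does not survive unlimited preprocessing of the particular program. We leave open whether the exponent $1/2$ follows from a worst-case assumption such as $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and whether it holds for sets given by explicit linear inequalities.

## Appendix A. Proofs for Section 4

Write $h^\star=h(\theta)$. We may assume $h^\star>0$. Each round costs at most $2h^\star$, and every completed warm-up step has $n_\ell\le T$.

**Proof of Lemma 4.1.** Let $\ell^\star$ be the first index with $n_{\ell^\star}h^\star\ge6W\sqrt T$. Then $n_{\ell^\star}h^\star\le\max(dh^\star,12W\sqrt T)$.

Suppose a step $\ell\ge\ell^\star$ is completed and the warm-up does not stop. The triangle inequality gives $n_\ell h(\hat\theta_\ell-\theta)>4W\sqrt T$. By (5) and Markov's inequality, this has conditional probability at most $n_\ell/(16T)\le1/16$.

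So step $\ell^\star+j$ begins with probability at most $16^{-j}$, and the expected length of phase 1 is at most
$$
n_{\ell^\star}+n_{\ell^\star}\sum_{j\ge0}(2/16)^j=\tfrac{15}7\,n_{\ell^\star}.
$$
Phase 2 is no longer than phase 1. Together they cost at most $\frac{60}7n_{\ell^\star}h^\star\le9n_{\ell^\star}h^\star$. ∎

**Proof of Lemma 4.2.** On $N$ arms with $1$-subgaussian noise, the regret of MOSS over at most $T$ rounds is at most $39\sqrt{NT}$ plus the sum of the gaps (Lattimore and Szepesvári, 2020, Theorem 9.1). Here the gaps sum to at most $2Nh^\star$.

Let $v$ satisfy $\|K_v\theta\|=h^\star$, and put $D=h^\star-\hat x_v^\top\theta$. Set $D=0$ if phase 3 is never reached. It remains to prove that $T\,\mathbb ED\le9W\sqrt T$.

For nonzero vectors $a,b$,
$$
\|a\|-\frac{a^\top b}{\|b\|}=\frac{\|a\|}2\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|^2,
\qquad
\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\min\Big(2,\frac{2\|a-b\|}{\|a\|}\Big).
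$$
Apply this to $a=K_v\theta$ and $b=K_v\hat\theta$, noting that $\|a-b\|\le h(\hat\theta-\theta)$. Phase 2 uses fresh samples, so (5) gives
$$
\mathbb E[D\mid\hat\ell=\ell]\le\min\Big(\frac{2W}{\sqrt{n_\ell}},\ \frac{2W^2}{n_\ell h^\star}\Big).
$$
By the second bound, the indices with $n_\ell h^\star>W\sqrt T$ contribute at most $2W\sqrt T$ to $T\,\mathbb ED$ in total.

Stopping at any other index requires $n_\ell h(\hat\theta_\ell-\theta)\ge W\sqrt T$, which has probability at most $n_\ell/T$. By the first bound, these indices contribute at most
$$
\sum_{\ell:\,n_\ell\le T}2W\sqrt{n_\ell}\le7W\sqrt T. \qquad∎
$$

## Appendix B. Proof details for Section 3

We use the standard identity
$$
\mathrm{KL}(P_\theta\|P_{\theta'})=\tfrac12\,\mathbb E_\theta\sum_t\big(x_t^\top(\theta-\theta')\big)^2,
$$
where $P_\theta$ is the law of the history $\mathcal H$ of actions and rewards.

**Proof of Lemma 3.1.** Put $x_{t,i}=x_t^\top e_i$, $J_i=\mathbb E\sum_tx_{t,i}^2$ and $m_i=\mathbb E[\xi_i\mid\mathcal H]$. Let $\xi^{(i)}$ be $\xi$ with coordinate $i$ flipped. We use in turn Pinsker's inequality, the independence of the coordinates of $\xi$, and the convexity of relative entropy:
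$$
\mathbb E\,m_i^2\le2I(\xi_i;\mathcal H)\le2I(\xi_i;\mathcal H\mid\xi_{-i})
\le\mathbb E_\xi\,\mathrm{KL}\big(P_{\theta(\xi)}\|P_{\theta(\xi^{(i)})}\big)=2\beta^2J_i .
$$
By Cauchy–Schwarz,
$$
\mathbb E\sum_t\xi_ix_{t,i}=\mathbb E\Big[m_i\sum_tx_{t,i}\Big]\le\sqrt{2\beta^2J_i}\,\sqrt{TJ_i}=\beta\sqrt{2T}\,J_i .
$$
Since $\|x_t\|\le1$,
$$
B-x_t^\top\theta(\xi)\ge\frac B2\Big\|x_t-\frac{\theta(\xi)}B\Big\|^2
\ge\frac B2\sum_{i=1}^nx_{t,i}^2-\beta\sum_{i=1}^n\xi_ix_{t,i}+\frac{B\gamma^2}2 .
$$
Summing over $t$ and taking expectations gives the lower bound
$$
\Big(\frac B2-\beta^2\sqrt{2T}\Big)\sum_iJ_i+\frac{BT\gamma^2}2 .
$$
The choice of $\gamma$ ensures that $\beta^2\sqrt{2T}\le B/2$. ∎

**Proof of Proposition 3.1.** Fix a learner. Let $V=\mathbb E_0\sum_tx_tx_t^\top$ and $\Delta=\frac12\sqrt{d/T}\le1$. We first find $\theta$ with $h(\theta)=\Delta$ and $\theta^\top V\theta\le1/4$.

If $V$ is singular, take $\theta$ in its kernel. Otherwise $\mathbb E_0\sum_t\|x_t\|_{V^{-1}}^2=d$, so some $x\in\mathcal X$ has $a:=\|x\|_{V^{-1}}^2\ge d/T$. Take $\theta=\Delta V^{-1}x/h(V^{-1}x)$. Since $h(V^{-1}x)\ge a$, we get $\theta^\top V\theta\le\Delta^2/a\le1/4$.

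Thus $\mathrm{KL}(P_0\|P_{\pm\theta})\le1/8$. By Pinsker's inequality and the triangle inequality, $P_\theta$ and $P_{-\theta}$ are within $1/2$ in total variation. The variable $Z=\sum_tx_t^\top\theta$ lies in $[-T\Delta,T\Delta]$, so
$$
R_T(\theta)+R_T(-\theta)=2T\Delta-(\mathbb E_\theta Z-\mathbb E_{-\theta}Z)\ge T\Delta .
$$
One of the two regrets is therefore at least $\sqrt{dT}/4$. ∎
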